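# How Good Are Prices That No Line Search Can Improve?

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the price vectors at which line search heuristics for maximum utility product pricing stop. Myklebust, Sharpe and Tunçel showed that `Global-DK`, which searches along one price at a time, can lose a factor linear in the number $m$ of products. We prove that if a customer's reservation prices for different products are independent, then every price vector at which `Global-DK` stops is within an absolute constant factor of optimal. The starting point and the finitely supported marginal distributions are arbitrary. Our constant is large (2500). With one more search direction, which moves all prices by the same amount, the worst-case ratio on independent instances lies between $(3+\sqrt5)/2\approx2.62$ and $3+2\sqrt2\approx5.83$. The upper bound is then reached, up to $\epsilon$, after polynomially many line searches. In contrast, for mixtures of just two independent classes of customers, no fixed finite set of search directions guarantees a ratio below $m$.

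**Keywords:** optimal product pricing, local search, line search, approximation ratio, unit demand

**AMS Subject Classification:** 90C59, 91B24, 68W25, 90C26

## 1 Introduction

We consider a company that sets prices for $m$ products, knowing that each customer will buy a product of largest nonnegative surplus. The classical heuristics for this problem are due to Dobson and Kalish [5, 6]. Myklebust, Sharpe and Tunçel [11] placed them in a common framework, the Generalized Reassignment Heuristic (GRH), which moves through the price space along a set of search directions. Their algorithm `Global-DK` optimizes exactly along each coordinate line. It performs well on their sales data, yet it can lose a factor $\Omega(m)$ [11, Example 23].

A main use of these heuristics in [11] is reoptimization after a competitor moves. The starting point is then whatever the company happened to be charging. This leads to our question: *what does the failure of the line searches certify about a price vector, regardless of how that vector was reached?*

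There are two ways for a poor price vector to survive. Lowering a price may be unprofitable because it diverts customers from more expensive products. Raising a price may be unprofitable because other cheap products serve as substitutes. We prove that when reservation prices are independent across products, these effects together cost only a constant factor. We also prove that this conclusion fails as soon as two such populations are mixed.

The independent case is the Bayesian unit-demand pricing problem of Chawla, Hartline and Kleinberg [2]. It is $\mathcal{NP}$-hard [4], and the single-price heuristic of Guruswami et al. [8] can lose a factor $\Omega(\log m)$ on it [2, Lemma 22]. Prices constructed from the marginal distributions achieve ratio 3 [2] and ratio 2 [3]. For approximation schemes under further assumptions see [1], and for a comparison with randomized mechanisms see [9]. Those ratios are smaller than ours, but they concern specially constructed prices. Our bounds hold for all stopping points of a search that is never told that the instance is independent.

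Local optima are better understood in logit models. There, revenue can be concave in the market shares [10], while large losses at local optima have been observed for mixtures [12]. Guarantees for locally optimal assortment policies with fixed prices appear in [7]. We know of no earlier constant-factor guarantee for locally optimal prices under arbitrary independent reservation prices.

The next section fixes the notation and ends with an outline of the paper.

## 2 Notation and Fundamental Ingredients

Segment $i$ consists of $N_i$ customers with reservation price $R_{ij}\ge0$ for product $j$. As in [11], competitor surplus has already been subtracted. Let $(R_1,\dots,R_m)$ be the reservation prices of a uniformly random customer. The instance is *independent* if $R_1,\dots,R_m$ are independent random variables.

Given $\pi\in\mathbb R^m_+$, the customer buys a product maximizing $R_j-\pi_j$, provided that this maximum is nonnegative. Ties go to the higher price and then to the lower index. Let $z(\pi)$ be her expected payment and $z^*:=\max_\pi z(\pi)$. A customer who buys nothing has surplus zero. We write $e_j$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $\mathbb E[Z;A]$ for the expectation of $Z$ times the indicator of $A$.

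Following [11], $\mathcal C(\pi)$ is the assignment of customers to products induced by $\pi$, and $\Pi(\theta)$ is the optimal price vector for an assignment $\theta$. With full line searches, GRH maximizes $z$ along each search direction and applies $\Pi(\mathcal C(\cdot))$ to each maximizer. It moves to the best result, and *stops* if there is no improvement. We impose no iteration limit. `Global-DK` uses the directions $e_1,\dots,e_m$.

**Definition 2.1.** A price vector $\pi$ is *$\delta$-stable along $d$* if $z(\pi+\alpha d)\le z(\pi)+\delta$ for every $\alpha\in\mathbb R$ with $\pi+\alpha d\ge0$. It is *stable along $d$* if this holds with $\delta=0$.

**Remark 1.** *If GRH stops at $\pi$, then $\pi$ is stable along its search directions, and some customer has surplus zero.*

The first claim holds because $\Pi(\mathcal C(\cdot))$ never lowers the revenue. For the second, $\pi=\Pi(\theta)$ for some $\theta$. If every surplus were positive, a small common price increase would keep $\theta$ feasible and earn more. (If $\theta$ assigns nobody, $\Pi$ prices all products out of the market.)

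We now introduce the main bookkeeping device. Fix an independent instance and a price vector $\pi$, and put $r:=z(\pi)$. An *offer* is a pair $(j,v)$, where $v\ge\pi_j$ is in the support of $R_j$. Number the offers $1,\dots,K$ from worst to best under the customer's choice rule. Offer $\ell$ has product $j_\ell$, price $p_\ell$ and surplus $\sigma_\ell$. With $p_0:=\sigma_0:=0$, we have $\sigma_0\le\sigma_1\le\dots\le\sigma_K$.

Let $X_j$ be the number of the offer $(j,R_j)$, or $0$ if $R_j<\pi_j$. The $X_j$ are independent. Define
$$X:=\max_jX_j,\qquad X^{-j}:=\max_{k\ne j}X_k,\qquad P:=p_X,\qquad P^{-j}:=p_{X^{-j}},\qquad u:=\sigma_X,$$
where an empty maximum is zero. Thus $P$ is the payment, $u$ is the surplus, and $P^{-j}$ is the payment if product $j$ is withdrawn. Note that $P^{-j}$ is independent of $R_j$, and that withdrawing a product is a special case of raising its price. Let $B_j$ be the event that $j$ is bought, and put
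$$r_j:=\pi_j\Pr[B_j],\qquad F_j(s):=\Pr[X_j\le s],\qquad G(s):=\Pr[X\le s]=\prod_jF_j(s).$$
Then $\sum_jr_j=r$.

In Section 3 we show that a price vector that is stable along the coordinates can be poor only if it leaves most customers a large surplus, and then we bound that surplus. In Section 4 we derive the approximation guarantees and the lower bounds. Section 5 has brief final remarks.

## 3 Structural Results

Throughout this section the instance is independent.

### 3.1 Customers with Small Surplus

Customers with small surplus are the easiest to divert by a price cut. The first lemma says that, if no withdrawal is profitable, they pay on average at most twice as much as the whole population.

**Lemma 2.** *Let $\delta\ge0$ and suppose $\mathbb E[P^{-j}]\le r+\delta$ for all $j$. Then, for every $s\in\{0,\dots,K\}$,*
$$\mathbb E[P;X\le s]\le 2rG(s)+m\delta.$$

*Proof.* We may assume $G(s)>0$. For $\ell>s$, let $a_\ell:=\mathbb E[P^{-j_\ell}\mid X^{-j_\ell}<\ell]$. By independence,
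$$\mathbb E[P-P^{-j_\ell};X=\ell]=(p_\ell-a_\ell)\Pr[X=\ell].$$
Let $x$ be the least of $r$ and the numbers $\max\{p_\ell,a_\ell\}$, $\ell>s$. For $s'\ge s$, put
$$w_j:=\Pr[B_j,\,X\le s],\qquad w_j(s'):=\Pr[B_j,\,s<X\le s'],\qquad D(s'):=\mathbb E[P-x;X\le s'].$$
Since $x\le r$, it suffices to prove $D(s)\le xG(s)+m\delta$.

If every offer $\ell\in(s,s']$ of product $j$ has $a_\ell\ge x$, then
$$\mathbb E[P-P^{-j};X\le s']\le\pi_jw_j-(x-\pi_j)w_j(s').\tag{1}$$
When $\pi_j<x$, this applies with $s'=K$, and the left side is then at least $-\delta$. Hence
$$(x-\pi_j)w_j(K)\le\pi_jw_j+\delta\qquad\text{whenever }\pi_j\le x,\tag{2}$$
the case $\pi_j=x$ being trivial. Also, for every $s'\ge s$,
$$D(s)\le D(s')+\sum_{j:\pi_j\le x}(x-\pi_j)w_j(s').\tag{3}$$

If $x=r$, take $s'=K$. Then $D(K)=0$, and (2) and (3) give
$$D(s)\le\sum_{j:\pi_j\le x}(\pi_jw_j+\delta)\le xG(s)+m\delta.\tag{4}$$

If $x<r$, let $\ell>s$ be the first offer with $\max\{p_\ell,a_\ell\}=x$. Put $k:=j_\ell$ and $s':=\ell-1$. Since $a_\ell\le x$,
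$$\mathbb E[P^{-k}-x;X\le s']=F_k(s')\,\mathbb E[P^{-k}-x;X^{-k}<\ell]\le0.$$
We have $\pi_k\le x$. So, by the choice of $\ell$, every offer $\ell'\in(s,s']$ of product $k$ has $a_{\ell'}>x$. Adding (1) for product $k$ to the last inequality yields
$$D(s')\le\pi_kw_k-(x-\pi_k)w_k(s').$$
Substitute this into (3). The terms containing $w_k(s')$ cancel, and (2) bounds the remaining terms of the sum. We again obtain (4). $\square$

### 3.2 Changing One Price

Let $q_j(p)$ be the probability that $j$ is bought when its price alone is changed to $p$.

**Lemma 3.** *Let $\epsilon\in[0,1]$ and $\delta:=\epsilon^2r/m^3$. Suppose $\pi$ is $\delta$-stable along $e_1,\dots,e_m$. Then, for all $j$ and all $p\ge2r$,*
$$(p-2r)\,q_j(p)\le r_j+4\epsilon r/m.$$

*Proof.* If $p\ge\pi_j$, the other products lose no customers. Stability gives $pq_j(p)\le r_j+\delta$, which suffices.

Now suppose $2r\le p<\pi_j$. Stability gives
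$$pq_j(p)\le r_j+\delta+L,\tag{5}$$
where $L$ is the revenue lost by the other products. Condition on a value $R_j\ge p$, and let $s_0$ be the resulting value of $X_j$. There is an $s_1\ge s_0$ such that $j$ is bought at the new price exactly when $X^{-j}\le s_1$. The conditional loss is $\mathbb E[P^{-j};s_0<X^{-j}\le s_1]$.

Put $C(\ell):=\mathbb E[P-2r;X\le\ell]-m\delta$, where the expectation is unconditional. By Lemma 2, $C(\ell)\le0$. For $\ell>s_0$,
$$(p_\ell-2r)\Pr[X^{-j}=\ell]\le\frac{C(\ell)-C(\ell-1)}{F_j(\ell)}.$$
Indeed, this is an equality if $j_\ell\ne j$. If $j_\ell=j$, the left side is zero, and the right side is nonnegative because $\pi_j>2r$.

Sum over $s_0<\ell\le s_1$. The weights $1/F_j(\ell)$ are nonincreasing and $C\le0$, so summation by parts bounds the total by
$$-\frac{C(s_0)}{F_j(s_0)}\le2r\Pr[X^{-j}\le s_0]+\frac{m\delta}{F_j(s_0)}.$$
Thus the conditional loss is at most $2r\Pr[X^{-j}\le s_1]+m\delta/F_j(s_0)$. It is also at most $\mathbb E[P^{-j}]\le r+\delta\le2r$. Averaging over $R_j$,
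$$L\le2r\,q_j(p)+\mathbb E\left[\min\left\{\frac{m\delta}{F_j(X_j)},\,2r\right\}\right].$$
The last term vanishes if $\delta=0$. Otherwise, use $\Pr[F_j(X_j)<\kappa]\le\kappa$ with $\kappa:=\epsilon/m$ to bound it by $m\delta/\kappa+2r\kappa=3\epsilon r/m$. Together with (5) and $\delta\le\epsilon r/m$, this proves the lemma. $\square$

The next proof splits the optimal revenue at a threshold. This is a standard device in Bayesian pricing; see [2, 3].

**Proposition 4.** *Under the assumptions of Lemma 3, if $t\ge0$ and $\Pr[u\le t]\ge g>0$, then*
$$z^*\le t+2r+\frac{(1+4\epsilon)r}{g}.$$

*Proof.* Put $\lambda:=t+2r$. Let $y>\lambda$ and $p\in[2r,y-t)$. At price $p$, product $j$ is bought whenever $R_j\ge y$ and no other product gives surplus above $t$. By independence, $q_j(p)\ge g\Pr[R_j\ge y]$. Letting $p\uparrow y-t$ in Lemma 3 gives
$$(y-\lambda)\Pr[R_j\ge y]\le\frac{r_j+4\epsilon r/m}{g}.$$
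For an optimal price vector $\pi^*$,
$$z^*\le\lambda+\sum_j(\pi_j^*-\lambda)^+\Pr[R_j\ge\pi_j^*].$$
Bounding each term of the sum completes the proof. $\square$

### 3.3 The Surplus at a Stable Price Vector

It remains to exclude the possibility that all prices are far too low and only a joint increase would help.

**Theorem 5 (Bounded Surplus).** *Suppose that, in an independent instance, no increase of a single price increases the revenue at $\pi$, and some customer has surplus zero. Then*
$$\Pr[u\le2420\,r]>1/6.$$

First, we describe the idea. We climb through the offers, starting from surplus zero. At each step we test the cheapest products that are still reasonably likely to make a higher offer. Raising their prices can hurt only by sending customers to still cheaper alternatives. So each gain in surplus must be accompanied by a spread in prices. We show that these spreads sum to $O(r)$, however many steps there are.

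Let $M(s):=\sum_j\Pr[X_j>s]$. Let $P'$ be the payment when the product actually bought is withdrawn, with $P':=0$ if nothing is bought. For $s$ with $G(s)>0$ and $M(s)\ge1/3$, define
$$x(s):=\min\Big\{x:\sum_{j:\pi_j\le x}\Pr[X_j>s]\ge\tfrac13\Big\},\qquad
\gamma(s):=\mathbb E\big[(x(s)-\min\{P,P'\})^+\bigm| X\le s\big].$$
The function $x(s)$ is nondecreasing, and $0\le\gamma(s)\le x(s)$.

**Lemma 6.** *Suppose no increase of a single price increases the revenue. Let $G(s)>0$, $M(s)\ge1/3$ and $s<s'\le K$.*

1. *If $M(s)-M(s'-1)\le1/6$, then $\sigma_{s'}-\sigma_s\le14\,\gamma(s)$.*
2. *If $M(s)-M(s')\ge6$ and $M(s')\ge1/3$, then $\gamma(s')\le x(s')-x(s)+\gamma(s)/6$.*
3. *If $M(s)\ge5/6$, then $x(s)\le4r$.*

*Proof.* Write $x:=x(s)$, $f_j:=1-F_j(s)$ and $Y:=(x-\min\{P,P'\})^+$. Put
$$\Gamma:=\mathbb E[Y;X\le s]=\gamma(s)G(s),\qquad\Lambda:=\mathbb E[(x-P)^+;X>s],\qquad\Omega_j:=\mathbb E[(x-P^{-j})^+;B_j].$$
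Always $P^{-j}\in\{P,P'\}$, and $P^{-j}=P$ when $X_j\le s<X$. By independence,
$$F_j(s)\,\mathbb E[(x-P^{-j})^+]=\mathbb E[(x-P^{-j})^+;X_j\le s]\le\Gamma+\Lambda.\tag{6}$$
If $j$ is bought and $X>s$, then $X_j>s$. Using independence again,
$$\Omega_j\le\mathbb E[Y;B_j,\,X\le s]+\frac{f_j}{1-f_j}(\Gamma+\Lambda).\tag{7}$$

Withdrawing $j$ is not profitable, so $\mathbb E[\pi_j-P^{-j};B_j]\ge0$. Hence $(x-\pi_j)\Pr[B_j]\le\Omega_j$. Sum this over the products with $\pi_j<x$. For these, $\sum f_j<1/3$, and so $\sum f_j/(1-f_j)\le1/2$. By (7), we get $\Lambda\le\Gamma+(\Gamma+\Lambda)/2$, that is,
$$\Gamma+\Lambda\le4\Gamma.\tag{8}$$

*Part 1.* We may assume $\sigma_{s'}>\sigma_s$. Let $0<t<\sigma_{s'}-\sigma_s$, and raise by $t$ the price of one product $j$ with $\pi_j\le x$. Customers with $X_j\ge s'$ and $X^{-j}\le s$ stay with $j$ and pay $t$ more. The customers who leave $j$ reduce the revenue by at most $\Omega_j$. Therefore
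$$t\,\Pr[X_j\ge s']\,\frac{G(s)}{F_j(s)}\le\Omega_j.$$
Multiply by $F_j(s)\le1$ and sum over all $j$ with $\pi_j\le x$. Let $\mu\ge1/3$ be the sum of their $f_j$. By hypothesis, the sum of their probabilities $\Pr[X_j\ge s']$ is at least $\mu-1/6$. By (7) and (8),
$$t\,G(s)\,(\mu-1/6)\le(1+4\mu)\Gamma.$$
For $\mu\ge1/3$ we have $(1+4\mu)/(\mu-1/6)\le14$, and the claim follows.

*Part 2.* Put $o_j:=F_j(s')/F_j(s)-1\ge0$, so that $G(s')=G(s)\prod_j(1+o_j)$. On the event $X>s$, use $Y\le(x-P)^++(x-P')^+$. With (6) and (8), this gives
$$\mathbb E[Y;X\le s']\le\Gamma+\Lambda+\sum_j\Pr[s<X_j\le s']\,\mathbb E[(x-P^{-j})^+]\le4\Gamma\Big(1+\sum_jo_j\Big).$$
Moreover, $\sum_jo_j/(1+o_j)\ge\sum_j(F_j(s')-F_j(s))\ge6$. Hence
$$\frac{1+\sum_jo_j}{\prod_j(1+o_j)}\le6\prod_j\frac{1+o_j/6}{1+o_j}\le6\exp\Big(-\frac56\sum_j\frac{o_j}{1+o_j}\Big)\le6\exp(-5)<\frac1{24}.$$
Thus $\mathbb E[Y\mid X\le s']\le\gamma(s)/6$. Replacing $x(s)$ by $x(s')$ increases $Y$ by at most $x(s')-x(s)$.

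*Part 3.* With probability at least $2/3$, no product with $\pi_j<x$ has $X_j>s$. The remaining products satisfy $\sum f_j\ge1/2$, so one of them has $X_j>s$ with probability at least $1-\exp(-1/2)$. These two events are independent, and together they imply $P\ge x$. Therefore $r\ge\frac23(1-\exp(-1/2))\,x\ge x/4$. $\square$

*Proof of Theorem 5.* Let $s_0$ be the largest index with $\sigma_{s_0}=0$. By assumption, $G(s_0)>0$. As long as $M(s_k)\ge5/6$, let $s_{k+1}$ be the least index with $M(s_{k+1})\le M(s_k)-1/6$. Since $M(K)=0$, the process ends at some $s_T$ with $M(s_T)<5/6$. By the union bound,
$$\Pr[u\le\sigma_{s_T}]\ge G(s_T)>1/6.$$
If $T=0$, we are done. Otherwise write $x_k:=x(s_k)$ and $\gamma_k:=\gamma(s_k)$ for $0\le k<T$, and $x_k:=\gamma_k:=0$ for $k<0$. Then
$$\gamma_k\le x_k-x_{k-36}+\gamma_{k-36}/6\qquad(0\le k<T).$$
For $k\ge36$ this is part 2 of Lemma 6, and for $k<36$ it says $\gamma_k\le x_k$. Summing over $k$ gives $\frac56\sum_{k<T}\gamma_k\le36\,x_{T-1}$. Parts 1 and 3 now yield
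$$\sigma_{s_T}\le14\sum_{k<T}\gamma_k\le14\cdot\tfrac65\cdot36\cdot4r\le2420\,r.\qquad\square$$

## 4 Approximation Results

### 4.1 The Algorithm `Global-DK`

**Theorem 7.** *In an independent instance, suppose $\pi$ is stable along $e_1,\dots,e_m$ and some customer has surplus zero. Then $z^*\le2500\,z(\pi)$. In particular, on independent instances this bound holds wherever `Global-DK` stops, from any starting point.*

*Proof.* By Theorem 5, Proposition 4 applies with $\epsilon=0$, $t=2420r$ and $g=1/6$. It gives $z^*\le2428r$. The last statement follows from Remark 1. $\square$

The theorem also covers the algorithm `Cell-Pierce` of [11], which returns a vector $\Pi(\theta)$ only when no `Global-DK` move helps. If every $R_j$ is zero with positive probability, the zero-surplus condition holds at every $\pi$. In that case all coordinatewise maxima of the revenue satisfy the bound.

**Example 8.** *The zero-surplus condition cannot be dropped, and exact stability cannot be relaxed to stability within an inverse polynomial fraction of the revenue.*

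For the first claim, take one customer with $R_1=R_2=H>1$. The vector $(1,1)$ is stable along $e_1$ and $e_2$ and earns $1$, while $z^*=H$.

For the second, let the $R_j$ be independent and uniform on $\{1,H\}$, with $H:=2^{m/2}$. At $\pi=\mathbf 1$ the revenue is $1$, and some customer has surplus zero. After a change of price $j$, a customer can pay more only if $R_j=H$ and all her other reservation prices are $1$. Hence $\pi$ is $2^{-m/2}$-stable along every $e_j$, although $z^*\ge H/2$.

### 4.2 One More Search Direction

The direction $\mathbf 1$ removes both difficulties in Example 8 and gives a much smaller constant. We begin with a bound that needs no independence.

**Lemma 9.** *In any instance and for any $\pi\ge0$, let $\bar z$ be the largest revenue on the lines through $\pi$ with directions $e_1,\dots,e_m,\mathbf 1$. Then $z^*\le4m\bar z$.*

*Proof.* Let $u$ be the surplus at $\pi$, and let $y>0$. Raising all prices by $y/2$ shows that $\frac y2\Pr[u\ge y/2]\le\bar z$. Setting price $j$ to $y/2$ shows that $\frac y2\Pr[R_j\ge y,\ u<y/2]\le\bar z$. Therefore $y\Pr[R_j\ge y]\le4\bar z$. Finally, $z^*\le\sum_j\pi_j^*\Pr[R_j\ge\pi_j^*]$ for an optimal $\pi^*$. $\square$

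**Algorithm `Diagonal-DK`**

Require: any $\pi\ge0$, and $\epsilon\in(0,1/10]$.

1. Perform full line searches from $\pi$ along $e_1,\dots,e_m,\mathbf 1$. Let $\pi'$ be the best point found.
2. If $z(\pi')\le(1+\epsilon^2/m^3)\,z(\pi)$, return $\pi$.
3. Set $\pi:=\Pi(\mathcal C(\pi'))$ and go to 1.

**Theorem 10.** *Let the instance be independent and $\epsilon\in[0,1/10]$. If $\pi$ is $(\epsilon^2z(\pi)/m^3)$-stable along $e_1,\dots,e_m,\mathbf 1$, then*
$$z^*\le(3+2\sqrt2+16\epsilon)\,z(\pi).\tag{9}$$
*For $\epsilon>0$, `Diagonal-DK` returns such a vector within $2+2m^3\epsilon^{-2}\ln(4m)$ iterations, from any starting point.*

*Proof.* If $r=0$, then $z^*=0$ by Lemma 9. Otherwise put $\delta:=\epsilon^2r/m^3$, $t:=\sqrt2\,r$ and $g:=\Pr[u<t]$. We have
$$\mathbb E[P+t;u\ge t]=z(\pi+t\mathbf 1)\le r+\delta.$$
The event $\{u<t\}$ has the form $\{X\le s\}$. By Lemma 2,
$$t(1-g)\le\mathbb E[P;u<t]+\delta\le2rg+(m+1)\delta\le2rg+2\epsilon r.$$
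Hence $g\ge(1-\sqrt2\,\epsilon)/(1+\sqrt2)$. Proposition 4 gives
$$\frac{z^*}r\le2+\sqrt2+(1+\sqrt2)\frac{1+4\epsilon}{1-\sqrt2\,\epsilon}\le3+2\sqrt2+16\epsilon.$$

By Lemma 9, the revenue after the first move of the algorithm is at least $z^*/(4m)$. Each later move multiplies it by more than $1+\epsilon^2/m^3\ge\exp(\epsilon^2/(2m^3))$. This gives the iteration bound. $\square$

An independent instance usually has exponentially many segments. Because Theorem 10 tolerates errors, it also applies when the search runs on a sample, which need not itself be an independent instance.

**Corollary 11.** *Consider an independent instance with integer reservation prices in $[0,V]$ and $z^*>0$. Let $\epsilon\in(0,1/10]$ and $\eta:=\epsilon^2z^*/(16m^4)$. Draw $n$ customers independently. With probability at least*
$$1-2(V+2)^m\exp(-2n\eta^2/V^2),$$
*every integer price vector that is stable for the sample along $e_1,\dots,e_m,\mathbf 1$ satisfies (9) in the original instance.*

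*Proof.* All prices above $V$ are equivalent. By Hoeffding's inequality and the union bound, with the stated probability the sample's average revenue is within $\eta$ of $z$ at every integer price vector. On our lines through an integer vector, rounding the step size up to an integer lowers no customer's payment. So an integer vector that is stable for the sample is $2\eta$-stable for $z$. Lemma 9 gives $z^*\le4m(r+2\eta)$, whence $r\ge z^*/(8m)$ and $2\eta\le\epsilon^2r/m^3$. Now apply Theorem 10. $\square$

For the lower bounds, call $\pi$ a *trap* for a set of directions if $\Pi(\mathcal C(\pi))=\pi$ and $\pi$ is the unique maximizer of $z$ on each corresponding line. GRH with these directions stops immediately when started at a trap.

The next example starts from the familiar pairing of an equal-revenue product with a nearly deterministic one; compare the examples in [2, 9].

**Example 12.** *There are independent instances with two products and traps for $e_1,e_2,\mathbf 1$ whose ratio $z^*/z(\pi)$ is at least $(3+\sqrt5)/2-o(1)$.*

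Put $q:=(3+\sqrt5)/2$ and fix a rational $c>(\sqrt q-1)^2$. Choose a large integer $k$, then a much larger integer $H$, and put $\xi:=c/H$. Let $R_1$ take values in $\{1,1+\frac1k,1+\frac2k,\dots,k\}$, with $\Pr[R_1\ge v]=(1-1/k)/v$ at the values $v>1$. Then
$$p\Pr[R_1\ge p]\le1-1/k\qquad\text{for all }p>1.\tag{10}$$
Independently, let $R_2=H+k-1$ with probability $\xi$ (*high* customers), and $R_2=q$ otherwise (*low* customers).

At $\pi:=(1,H)$, low customers buy product 1 and high customers buy product 2, so $z(\pi)=1-\xi+c$. Low customers with $R_1=1$ enforce $\pi_1\le1$, and high customers with $R_1=k$ enforce $\pi_2-\pi_1\le H-1$. Hence $\Pi(\mathcal C(\pi))=\pi$. We check that every move loses revenue.

- Along $e_1$, high customers pay at most $H$. By (10), low customers pay less than $1$ on average.
- Along $e_2$, prices in $(q,H)$ clearly lose. Prices above $H$ lose the high customers with $R_1=k$, which outweighs the gain when $H$ is large. Prices at most $1$ earn at most $1$.
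- Along $e_2$ at a price $p\in(1,q]$, put $y:=q-p+1$. A low customer buys product 2 only if $R_1\le y$, which has probability at most $1-1/y+2/k$. The revenue is at most
$$1+(q-y)(1-1/y)+2q/k+q\xi\le1+(\sqrt q-1)^2+2q/k+q\xi<z(\pi).$$
- Along $\mathbf 1$, a decrease changes no choice and loses revenue. By (10), an increase earns at most $(1-\xi)(1-1/k)+c+k\xi<z(\pi)$.

On the other hand, the prices $(k,q)$ earn at least $(1-\xi)(1-1/k)(1+q)$. The resulting lower bound on the ratio can be made arbitrarily close to $(1+q)/(1+(\sqrt q-1)^2)=q$.

### 4.3 Two Classes of Customers

Call an instance a *two-class mixture* if its customers split into two groups, each of which forms an independent instance. The following construction takes from [11, Example 23] the idea of well-paying customers who are diverted by any large price cut. A generic choice of prices makes it work against every fixed finite set of directions.

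**Theorem 13.** *Let $m\ge2$, let $\mathcal D\subset\mathbb R^m$ be finite, and let $\rho<m$. There is a two-class mixture with a trap $\pi$ for $\mathcal D$ such that $z^*>\rho\,z(\pi)$.*

*Proof.* Fix a small $\epsilon>0$. All parameters below may be taken rational. Choose $1+\epsilon>\pi_1>\dots>\pi_m>1$ so that $\pi_jd_k\ne\pi_kd_j$ whenever $d\in\mathcal D$, $j\ne k$ and $(d_j,d_k)\ne(0,0)$. The projection of each search line through $\pi$ onto any two coordinates is then a closed set missing the origin. So there is an $\eta\in(0,\epsilon)$ such that no point of a search line has two coordinates in $[0,\eta]$.

Give the first class weight $1$, and let its $R_j$ be independent and uniform on $\{\pi_j,\pi_m\}$. Give the second class weight $(1-2\epsilon)/(\beta\eta)$, and let its $R_j$ independently equal $\eta$ with probability $\beta$, and $0$ otherwise. We measure revenue with these weights, since normalization does not affect ratios.

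At $\pi$, the second class buys nothing, and each customer of the first class pays her largest reservation price. The revenue lies in $(1,1+\epsilon)$. Every product has a buyer with surplus zero, so $\Pi(\mathcal C(\pi))=\pi$.

Let $\pi'\ge0$ lie on a search line. Suppose first that all its coordinates exceed $\eta$. Then nobody pays more than at $\pi$. For the revenues to be equal, everybody must pay the same as before. Customers whose only reservation price above $\pi_m$ is $R_j$ force $\pi'_j=\pi_j$ for $j<m$. Customers with all reservation prices equal to $\pi_m$ then force $\pi'_m=\pi_m$.

Otherwise, exactly one coordinate of $\pi'$ is at most $\eta$. Each customer of the first class can obtain surplus at least $\pi_m-\eta$, so she pays at most $\pi_1-\pi_m+\eta<2\epsilon$. The second class pays at most $1-2\epsilon$ in total. The revenue is below $1$. Therefore $\pi$ is a trap.

Finally, the prices $\eta\mathbf 1$ earn at least $(1-2\epsilon)(1-(1-\beta)^m)/\beta$. This tends to $(1-2\epsilon)m$ as $\beta\to0$. Taking $\epsilon$ and $\beta$ small proves the theorem. $\square$

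We may take $\mathcal D=\{-1,0,1\}^m$, which covers the search lines of `Global-DK`, `GRH-SubTree` and `Cell-Pierce` in [11]. Together with Lemma 9, the theorem determines the worst-case ratio on two-class mixtures up to a factor of four. For every fixed finite set of directions containing $e_1,\dots,e_m,\mathbf 1$, that ratio lies between $m$ and $4m$.

## 5 Conclusions

On independent instances, the stopping of `Global-DK` certifies a constant fraction of the optimal revenue. One additional line search per iteration improves the guarantee to $3+2\sqrt2$, up to $\epsilon$, and attains it in polynomially many iterations. On two-class mixtures, no fixed finite set of directions gives a constant guarantee.

We have not determined the exact constants. The value 2500 is unoptimized, our only lower bound for independent instances is $(3+\sqrt5)/2$, and we give no polynomial iteration bound for `Global-DK` itself. Independence is required after competitor surplus is subtracted, so the guarantees do not cover the random test instances of [11], where that surplus varies between customers.
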